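\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{On the inversion of linear finite-time Kramers-Moyal drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when a linear finite-time Kramers-Moyal drift implies a linear
intrinsic drift. We consider nonexplosive diffusions on the whole line, with
continuous coefficients and positive noise intensity $D_2$, and classify those
whose finite-time drift at one sampling interval is exactly that of a linear
restoring force. The intrinsic drift must be linear if
$D_2=O(x^2\sqrt{\ln|x|})$, or if $|x|\exp\sqrt{\ln(1+|x|)}$ has a finite
stationary average. In both conditions the exponent $1/2$ of the logarithm is
sharp. In particular, for any given $D_2\sim x^2\ln^\gamma|x|$ with
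$1/2<\gamma\le1$, a continuum of nonlinear drifts, some with infinitely many
potential wells, reproduce the linear finite-time drift at every point and at
every multiple of the sampling interval.
\end{abstract}

\maketitle

\section{Introduction}

A Langevin equation splits the motion of an observable into a systematic force
and a noise. Much of its appeal in the study of complex systems comes from the
possibility of reading both parts from a time series, through conditional
averages of the increments~\cite{risken,siegert}. Real records, however, are
sampled at a finite interval $\tau$. For the It\^o equation
\begin{equation}
dx=D_1(x)\,dt+\sqrt{2D_2(x)}\,dW_t ,  \label{sde}
\end{equation}
what one measures are the finite-time Kramers-Moyal (KM) coefficients
\begin{equation}
\tilde D_k(x_0,\tau)=\frac{1}{k!\,\tau}\langle[x(\tau)-x_0]^k\rangle .
\end{equation}
Here $\langle\cdots\rangle$ is conditioned on $x(0)=x_0$. Averages over the
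stationary probability density function (PDF) will be written
$\langle\cdots\rangle_u$.

The passage from the intrinsic coefficients to the finite-time ones is well
understood~\cite{ragwitz,riera,lade,AQ}, and it is the basis of numerical
reconstruction schemes~\cite{honisch}. The simplest case is the drift
$D_1=-ax+b$ with $a>0$. For it, Anteneodo and Duarte Queir\'os~\cite{AQ} give
\begin{equation}
\tilde D_1(x_0,\tau)=-\Bigl(x_0-\frac ba\Bigr)\frac{1-z}{\tau},
\qquad z=\e^{-a\tau},  \label{AQlaw}
\end{equation}
and stress that $D_2$ does not appear in this expression. They propose to use
it backwards: when the measured $\tilde D_1$ is a straight line, one reads $a$
and $b$ from it and obtains $D_1$, whatever the noise. This step relies on a
converse statement, namely that no nonlinear drift can also produce
Eq.~(\ref{AQlaw}).

The converse is a consequence of known theory when the process is stationary
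with finite variance. The generator is then self-adjoint on a space that
contains the function $x$, and an eigenfunction of the transition operator in
that space is an eigenfunction of the generator. For the same reason, the
complete transition kernel at one lag identifies a stationary scalar
diffusion~\cite{HS,HST,GHR}, which is therefore free of the aliasing found in
linear systems of higher dimension~\cite{phillips}. Without stationarity,
Cristofol and Roques~\cite{CR} showed that the conditional mean determines a
Lipschitz, piecewise analytic drift when the noise is known, but they need a
whole interval of lags $(0,\varepsilon)$. Neither argument decides the
question for a single lag and strong multiplicative noise. Already for the
quadratic noise intensities of Ref.~\cite{AQ}, the stationary variance can be
infinite.

In this work we find how far the converse extends. We consider nonexplosive
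processes on the whole line, with $D_1$ and $D_2>0$ continuous, and arbitrary
fixed $a,\tau>0$. The outcome is most easily stated for the family
\begin{equation}
D_2(x)=(1+x^2)\ln^\gamma(\e+x^2).  \label{family}
\end{equation}
The linear drift gives Eq.~(\ref{AQlaw}) if and only if $\gamma\le1$. For
$\gamma\le1/2$ no other drift does. For $1/2<\gamma\le1$ a continuum of
nonlinear drifts do, with the very same $D_2$. Moreover, they agree with the
linear model at all the lags $\tau,2\tau,3\tau,\dots$ that the record
contains.

There is also a sharp criterion in terms of the stationary PDF, which can be
observed. Let $G\ge0$ be nondecreasing and $\ln_+=\max(\ln,0)$. The condition
$\langle|x|\exp G(\ln_+|x|)\rangle_u<\infty$ guarantees the converse if and
only if $\int_1^\infty[G(s)/s]^2ds=\infty$. Thus finite variance can be
relaxed to any moment of order larger than one, and somewhat further. Both
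criteria follow from a classification of all the processes that satisfy
Eq.~(\ref{AQlaw}).

Several ingredients have precedents. Taking the slowest mode as a coordinate
makes the drift linear, a device familiar from spectral
methods~\cite{HST,monthus}. The range of validity of Eq.~(\ref{AQlaw}) is a
variant of a known criterion for a local martingale to be a
martingale~\cite{DS,kotani}. The mechanism behind our examples is that a
diffusion whose passage times have summable variances keeps a memory of time.
It was found in the study of tail $\sigma$-fields and space-time harmonic
functions~\cite{FO,rosler,KL}, and Lemmas~\ref{limit}--\ref{exist} below are a
time-periodic counterpart of that theory. We prove all of them directly. To our
knowledge, the classification, the two thresholds and the examples are new.

\section{Conditional averages}

Throughout, a \emph{process} is a nonexplosive weak solution of
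Eq.~(\ref{sde}) on $\mathbb R$, with $D_1$ and $D_2$ continuous and $D_2>0$.
We write $T_tf(x_0)=\langle f(x(t))\rangle$ and
$L^\dag=D_1\partial_x+D_2\partial_{xx}$. We use the following standard
properties of scalar diffusions~\cite{IM}.

(P1) $T_t$ preserves monotonicity, because two paths can be joined when they
meet. A path has positive probability of staying, up to any given time, in a
given neighborhood of its starting point.

(P2) For $f$ bounded and continuous and $\alpha$ complex, the function
$F=\int_0^\tau\e^{\alpha t}T_tf\,dt$ is $C^2$, and
$(L^\dag+\alpha)F=\e^{\alpha\tau}T_\tau f-f$.

(P3) If the speed density $m=D_2^{-1}\exp\int_0^xD_1/D_2$ is integrable, it is
proportional to the stationary PDF, to which the law of $x(t)$ converges. The
operators $T_t$ are then symmetric with respect to $m$ and form a strongly
continuous contraction semigroup on $L^1(m)$.

We fix $a,\tau>0$ and put $z=\e^{-a\tau}$ and $\omega=2\pi/\tau$. After a
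translation we may take $b=0$ in Eq.~(\ref{AQlaw}). Accordingly, we say that a
process obeys the \emph{linear law} if, at every starting point,
\begin{equation}
T_\tau|x|<\infty\qquad\text{and}\qquad T_\tau x=zx .  \label{law}
\end{equation}
No stationarity or growth condition is included in this definition. The letter
$C$ denotes constants that may change from line to line.

\section{Linear drift}

We begin with the reference process
\begin{equation}
dy=-ay\,dt+\sqrt{2A(y)}\,dW_t ,  \label{ref}
\end{equation}
where $A$ is continuous and positive. Define
\begin{equation}
\Theta(y)=\int_0^y\frac{r\,dr}{A(r)}\ge0,\qquad w=\e^{-a\Theta},\qquad
m=\frac wA .
\end{equation}
Then $w'=-aym$ and $L^\dag f=(wf')'/m$. The scale density $1/w$ is at least
one, so the process is recurrent and does not explode. Also
$\int|y|m\,dy\le2/a$, so (P3) applies and $y\in L^1(m)$. Whether the mean
relaxes exponentially depends on the condition
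\begin{equation}
\Theta(+\infty)=\Theta(-\infty)=\infty .  \label{K}
\end{equation}

\begin{lemma}\label{mart}
If Eq.~(\ref{K}) holds and $L^\dag\psi=\lambda\psi$ with $\psi'$ bounded, then
$T_t\psi=\e^{\lambda t}\psi$. In particular $T_ty=\e^{-at}y$. Conversely, if
$T_ty=\e^{-at}y$ in $L^1(m)$ for all $t\ge0$, then Eq.~(\ref{K}) holds.
\end{lemma}

\begin{proof}
Let $\sigma_M$ be the exit time from $(-M,M)$. Define $V\ge0$ by
$V(0)=V'(0)=0$ and $V''=|y|/A$. Under Eq.~(\ref{K}), $V/|y|\to\infty$ and
$L^\dag V=|y|(1-a\Theta)\le C$. Hence
$\langle V(y(t\wedge\sigma_M))\rangle\le V(y_0)+Ct$, and the variables
$y(t\wedge\sigma_M)$ are uniformly integrable. We can therefore let
$M\to\infty$ in
$\langle\e^{-\lambda(t\wedge\sigma_M)}\psi(y(t\wedge\sigma_M))\rangle=\psi(y_0)$.

For the converse, start the process in its stationary state. Then
$\e^{at}y(t)$ is a martingale, so the variables $y(1\wedge\sigma_M)$ are again
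uniformly integrable. Take $f\in C^2$ with $f=0$ for $y\le0$ and $f'=1$ for
$y\ge1$. Since $L^\dag f\in L^1(m)$, Dynkin's formula passes to the limit, and
stationarity gives $0=\int(L^\dag f)m\,dy=w(+\infty)$. The other end is
treated in the same way.
\end{proof}

We assume Eq.~(\ref{K}) in the rest of this section, so that
$\int_y^\infty rm\,dr=w(y)/a$. The next estimate compares this quantity with
the corresponding one for any monotone observable that relaxes by the factor
$z$ in a time $\tau$.

\begin{lemma}\label{comp}
Let $\Phi\in L^1(m)$ be nondecreasing and put $U(t)=\e^{at}T_t\Phi$. If
$U(\tau)=\Phi$ and $\tau^{-1}\int_0^\tau U\,dt=y$, then $\int\Phi m=0$ and, for
all $y$,
\begin{equation}
z\,\frac{w(y)}a\le\int_y^\infty\Phi\,m\,dr\le\frac1z\,\frac{w(y)}a .
\label{tails}
\end{equation}
\end{lemma}

\begin{proof}
Invariance of $m$ gives $z\int\Phi m=\int\Phi m$, so the integral vanishes.
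Let $I$ be the indicator of $(y,\infty)$. For nondecreasing $f\in L^1(m)$ we
have $[f-f(y)](I-T_tI)\ge0$, and the second factor has zero integral. By
symmetry of $T_t$, it follows that $\int I(T_tf)m\le\int Ifm$.

Put $E(t)=\int IU(t)m$. By the last inequality and (P1), $\e^{-at}E(t)$ is
nonincreasing. Since $E(\tau)=E(0)$, we get $E(0)\ge0$ and
$zE(0)\le E(t)\le E(0)/z$ on $[0,\tau]$. The time average of $E$ is $w(y)/a$,
and Eq.~(\ref{tails}) follows.
\end{proof}

\subsubsection{Oscillating modes}

Sampling cannot distinguish the rate $-a$ from the rates $-a+in\omega$. We are
thus led to study, for real $\Omega\ne0$, the equation
\begin{equation}
A\psi''-ay\psi'=(-a+i\Omega)\psi .  \label{mode}
\end{equation}
At each end $\pm\infty$ of the line, write $y=\pm\e^s$ and set
\begin{equation}
\rho(s)=\frac{y^2}{A(y)}=\frac{d\Theta}{ds},\qquad
\delta_k=\int_k^{k+1}\rho\,ds,\qquad
\epsilon_k=\Bigl(\sum_{j\ge k}\delta_j^2\Bigr)^{1/2},\qquad k=0,1,\dots
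\end{equation}
We call the end \emph{coherent} if
\begin{equation}
\sum_k\delta_k^2<\infty .  \label{coh}
\end{equation}
By the Cauchy-Schwarz inequality, it suffices that
$\int\rho^2ds=\int|y|^3A^{-2}d|y|$ converges at that end. The name reflects a
picture that is not needed in the proofs. For strong noise, $\delta_k$ is the
order of the time taken to go from $|y|=\e^{k+1}$ to $|y|=\e^k$, and also of
its fluctuation. Under Eqs.~(\ref{K}) and (\ref{coh}), the return from far away
takes arbitrarily long but has a bounded spread.

\begin{lemma}\label{limit}
At a coherent end, every solution of Eq.~(\ref{mode}) has a finite limit
\begin{equation}
c_\pm(\psi)=\lim_{y\to\pm\infty}\psi'\e^{-i\Omega\Theta}
=\lim_{y\to\pm\infty}\frac\psi y\,\e^{-i\Omega\Theta}.
\end{equation}
There are $\epsilon_*,C>0$, depending only on $a$ and $\Omega$, such that
whenever $\epsilon_k\le\epsilon_*$ and $\pm y\ge\e^k$,
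\begin{equation}
\bigl|\psi'(y)\e^{-i\Omega\Theta(y)}-c_\pm(\psi)\bigr|
\le C\epsilon_k\bigl(|\psi'(\pm\e^k)|+\e^{-k}|\psi(\pm\e^k)|\bigr).
\label{rate}
\end{equation}
\end{lemma}

\begin{proof}
Put $\eta=\psi'$, $q=\psi'-\psi/y$ and $\kappa=a-i\Omega$. With a dot for
$d/ds$, Eq.~(\ref{mode}) becomes
\begin{equation}
\dot\eta=\rho\,(i\Omega\eta+\kappa q),\qquad\dot q=-q+\dot\eta .
\label{system}
\end{equation}
Take $k$ with $\epsilon_k\le1$. Let $N(s)$ be the maximum of $|\eta|+|q|$ on
$[k,s]$, and let $\bar\rho(s)=\int_k^s\e^{r-s}\rho(r)\,dr$. Then
\begin{equation}
|q(s)|\le\e^{k-s}|q(k)|+|\kappa|N(s)\bar\rho(s).  \label{qbound}
\end{equation}
On $[j,j+1]$ we have $\bar\rho\le\sum_{l=k}^j\e^{l+1-j}\delta_l$. By Young's
inequality this sequence has $\ell^2$ norm at most $C\epsilon_k$. Hence
$\bar\rho\le C\epsilon_k$, $\bar\rho(s)\to0$ and
$\int_k^\infty\rho\,(\e^{k-s}+\bar\rho)\,ds\le C\epsilon_k$.

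The derivative of $\eta\e^{-i\Omega\Theta}$ has modulus $|\kappa|\rho|q|$, so
the total variation of this function on $[k,s]$ is at most $C\epsilon_kN(s)$.
Together with Eq.~(\ref{qbound}), this gives $N(s)\le N(k)+C\epsilon_kN(s)$.
For small $\epsilon_k$ we conclude that $N(s)\le2N(k)$ for all $s\ge k$.
Therefore $q\to0$, and the total variation on $[k,\infty)$ is at most
$C\epsilon_kN(k)$.
\end{proof}

Coherence is also necessary for a mode to have a bounded slope.

\begin{lemma}\label{unique}
If $\psi\not\equiv0$ solves Eq.~(\ref{mode}) and $\psi'$ is bounded, then there
is a coherent end at which $c_\pm(\psi)\ne0$.
\end{lemma}

\begin{proof}
By conjugation we may assume $\Omega>0$. The current
$J=w\,\mathrm{Im}(\bar\psi\psi')$ satisfies $J'=\Omega|\psi|^2m$, so it is
strictly increasing. After a reflection $y\to-y$ if necessary, we have
$J\ge J_0>0$ for $y=\e^s\ge\e^{k_0}$.

On this half-line put $\chi=\psi/y$, $R=|\chi|$ and $p=yw$. The function $R$ is
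bounded, and it is positive because $J>0$. Equation~(\ref{system}) gives
\begin{equation}
\frac d{ds}(p\dot\chi)=i\Omega p\rho\chi,\qquad
J=p\,\mathrm{Im}(\bar\chi\dot\chi),\qquad\dot J=\Omega p\rho R^2 .
\end{equation}
In a variable $\xi$ with $|d\xi|=ds/p$, the ratio $\chi_{\xi\xi}/\chi$ is
purely imaginary. In polar form this says
\begin{equation}
R_{\xi\xi}=J^2/R^3 .
\end{equation}
The right side is bounded away from zero while $R$ is bounded, so $\xi$ has a
bounded range. We may thus take $\xi=\int_s^\infty dr/p(r)$, which tends to
zero as $s\to\infty$.

Since $R$ is bounded and convex, it has a limit $R_\infty$ at $\xi=0$, and
Taylor's formula gives $\int_0\xi R_{\xi\xi}\,d\xi<\infty$. If $R_\infty=0$,
convexity would give $R\le C\xi$, and the integral would diverge. So $R$ is
bounded away from zero, and
\begin{equation}
\int_{k_0}^\infty\frac{\xi J^2}p\,ds<\infty .  \label{HS}
\end{equation}
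The function $\e^{-s}p=w$ is decreasing, which implies $\xi\ge1/p$. For the
same reason, if $k\ge k_0$ and $s\in[k+1,k+2]$,
\[
J(s)\ge\Omega\,(\inf R)^2\int_k^{k+1}p\rho\,dr
\ge\Omega\,(\inf R)^2\,\e^{-2}p(s)\,\delta_k .
\]
Hence Eq.~(\ref{HS}) implies Eq.~(\ref{coh}). Finally,
$|c_+(\psi)|=R_\infty>0$.
\end{proof}

It remains to construct the modes and to control the slope of their sums.

\begin{lemma}\label{exist}
Let $\nu^\pm(t)=\sum_n\nu_n^\pm\e^{in\omega t}$ be real trigonometric
polynomials of mean one, with $\nu^\pm\equiv1$ at an end that is not coherent.
For each $n\ne0$, Eq.~(\ref{mode}) with $\Omega=n\omega$ has a unique solution
$\psi_n$ such that $\psi_n'$ is bounded and $c_\pm(\psi_n)=\nu_n^\pm$ at every
coherent end. The function
\begin{equation}
U(t,y)=y+\sum_{n\ne0}\psi_n(y)\,\e^{in\omega t}  \label{U}
\end{equation}
is real, and $\partial_yU$ lies between the smallest and the largest of the
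values taken by $\nu^+$ and $\nu^-$.
\end{lemma}

\begin{proof}
Uniqueness follows from Lemma~\ref{unique}. For existence, first solve
Eq.~(\ref{mode}) with the boundary conditions
$\psi_{n,M}'(\pm M)=\nu_n^\pm\e^{in\omega\Theta(\pm M)}$. This problem is
uniquely solvable, because a solution of the homogeneous problem has
$J(M)=J(-M)=0$ and so vanishes. The corresponding sum $U_M$ is real and
satisfies $\partial_tU_M=(L^\dag+a)U_M$. Put $v=\partial_yU_M$.
Differentiating the identity $Aw\,\partial_yv=w(\partial_tU_M+ayv-aU_M)$, we
find
\begin{equation}
w\,\partial_tv=\partial_y(Aw\,\partial_yv),  \label{slope}
\end{equation}
with $v(t,\pm M)=\nu^\pm(t+\Theta(\pm M))$.

Let $\nu^*$ be the largest value of $\nu^\pm$. Multiply Eq.~(\ref{slope}) by
$(v-\nu^*)_+$ and integrate over $[0,\tau]\times[-M,M]$. By periodicity,
$\iint Aw\,[\partial_y(v-\nu^*)_+]^2=0$, so $v\le\nu^*$. The lower bound is
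obtained in the same way. In particular, $\psi_{n,M}'$ is bounded on $[-M,M]$
independently of $M$.

Any solution of Eq.~(\ref{mode}) satisfies
$(i\Omega-a)\int_{-1}^1\psi m=[w\psi']_{-1}^1$, and therefore
\begin{equation}
|\psi(0)|\le\Bigl(1+\frac2{a\int_{-1}^1m}\Bigr)\max_{[-1,1]}|\psi'| .
\label{origin}
\end{equation}
So, along a subsequence $M\to\infty$, the $\psi_{n,M}$ converge in $C^2$ on
compact sets to solutions $\psi_n$, and the bounds on the slope are preserved.
At a coherent end, apply Eq.~(\ref{rate}) to $\psi_{n,M}$ at $|y|=\e^k$ and at
$|y|=M$. It shows that $\psi_{n,M}'\e^{-in\omega\Theta}$, evaluated at
$\pm\e^k$, differs from $\nu_n^\pm$ by at most $C\epsilon_k$, uniformly in
$M\ge\e^k$. Letting $M\to\infty$ and then $k\to\infty$ gives
$c_\pm(\psi_n)=\nu_n^\pm$.
\end{proof}

\section{Nonlinear drift}

We can now describe every process that obeys the linear law. Call a triple
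$(A,\nu^+,\nu^-)$ \emph{admissible} if $A$ is continuous, positive and
satisfies Eq.~(\ref{K}), and $\nu^\pm$ are probability measures on the circle
$\mathbb R/\tau\mathbb Z$, uniform at any end that is not coherent. A
nonnegative trigonometric polynomial $\nu$ of mean one is identified with the
measure $\nu(t)dt/\tau$. Let $\psi_n$ be the mode of Lemma~\ref{exist} with
limits $\nu_n^\pm=\int\e^{-in\omega t}\nu^\pm(dt)$, and define $U$ by
Eq.~(\ref{U}).

\begin{theorem}\label{class}
For every admissible triple, $\Phi=U(0,\cdot)$ is an increasing $C^2$
diffeomorphism of $\mathbb R$. If $y$ follows Eq.~(\ref{ref}), then
$x=\Phi(y)$ is an ergodic process with
\begin{equation}
D_1(\Phi(y))=-a\Phi(y)+\partial_tU(0,y),\qquad
D_2(\Phi(y))=A(y)\Phi'(y)^2 .  \label{coeff}
\end{equation}
It satisfies $\langle|x|\rangle_u<\infty$ and $T_{j\tau}x=z^jx$ for
$j=1,2,\dots$ Every process that obeys the linear law arises in this way from
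exactly one admissible triple. Its drift is affine if and only if both measures
are uniform, and in that case $x=y$ and $D_1=-ax$.
\end{theorem}

\begin{proof}
\emph{(a) From a triple to a process.} Let $U^{(j)}$ be the Fej\'er means of
the series (\ref{U}). They correspond to the Fej\'er means of $\nu^\pm$, which
are nonnegative. By Lemma~\ref{exist}, $\partial_yU^{(j)}\ge0$. Since
$\partial_yU^{(j)}$ has time average one, its Fourier coefficients are bounded
by one. Letting $j\to\infty$ gives $|\psi_n'|\le1$. By Eq.~(\ref{origin}), the
$\psi_n$ are locally bounded, uniformly in $n$.

Let $\zeta$ be a smooth cutoff function. Multiply Eq.~(\ref{mode}) by
$\zeta^2\bar\psi_nm$ and integrate by parts:
\[
\int\zeta^2w|\psi_n'|^2+(in\omega-a)\int\zeta^2m|\psi_n|^2
=-2\int\zeta\zeta'w\,\psi_n'\bar\psi_n .
\]
Adding the real part to the modulus of the imaginary part, and absorbing the
term with $\psi_n'$, we get
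\[
(|n|\omega-a)\int\zeta^2m|\psi_n|^2\le2\int\zeta'^2w|\psi_n|^2 .
\]
Iteration over nested intervals shows that $\psi_n$ decays faster than any
power of $n$, locally in $L^2$. By Eq.~(\ref{mode}), the same holds locally in
$C^2$. Thus the series (\ref{U}) and its time derivatives converge locally in
$C^2$, and $v=\partial_yU\ge0$ solves Eq.~(\ref{slope}).

In the variable $\sigma=\int dy/(Aw)$, the function $v$ is a classical solution
of $Aw^2\partial_tv=\partial_{\sigma\sigma}v$. If it vanished at one point, the
strong maximum principle~\cite{PW} would make it vanish at all earlier times.
This is impossible, because its time average is one. Hence $\Phi'>0$.

By Lemma~\ref{mart}, $\Phi^{(j)}=U^{(j)}(0,\cdot)$ satisfies
$\e^{at}T_t\Phi^{(j)}=U^{(j)}(t)$, so Lemma~\ref{comp} applies to it. These
functions are nondecreasing and uniformly bounded at the origin. Hence
Eq.~(\ref{tails}) and $\int\Phi^{(j)}m=0$ show that
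$\int_{|y|>M}|\Phi^{(j)}|m\to0$ as $M\to\infty$, uniformly in $j$. It follows
that $\Phi^{(j)}\to\Phi$ in $L^1(m)$, and that
\begin{equation}
\e^{at}T_t\Phi=U(t,\cdot),\qquad t\ge0,  \label{orbit}
\end{equation}
almost everywhere. The images under $T_t$ of the positive and negative parts of
$\Phi$ are monotone and finite almost everywhere, hence finite everywhere. As
$T_t\Phi$ is monotone and $U$ is continuous, Eq.~(\ref{orbit}) holds at every
point.

If $\Phi$ were bounded above or below, so would be $U$ and its time average
$y$. Thus $\Phi$ is onto. It\^o's formula gives Eq.~(\ref{coeff}), and
Eq.~(\ref{orbit}) at $t=j\tau$ gives $T_{j\tau}x=z^jx$.

\emph{(b) From a process to a triple.} Assume Eq.~(\ref{law}). By (P1), for
$0\le t\le\tau$,
\[
T_\tau x_+(x_0+1)\ge
\mathrm{Prob}\bigl[\,\min_{[0,\tau]}x>x_0\bigm|x(0)=x_0+1\bigr]\;T_tx_+(x_0),
\]
and the probability is positive. The same argument applies to the negative
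part. Hence $T_t|x|$ is locally bounded, uniformly in $t\in[0,\tau]$. Put
\[
U(t,\cdot)=\e^{at}T_tx,\qquad
\phi_n=\frac1\tau\int_0^\tau\e^{-in\omega t}U\,dt .
\]
Apply (P2), with $\alpha=a-in\omega$, to the truncations of $x$ at $\pm M$. The
right side tends to $z^{-1}T_\tau x-x=0$, with local bounds. We may pass to the
limit in the integrated form of the equation on each compact interval. This
gives $\phi_n\in C^2$ and $L^\dag\phi_n=(-a+in\omega)\phi_n$.

Each $U(t,\cdot)$ is nondecreasing, so the sequence $(\phi_n'(x))_n$ is
positive definite for every $x$. Moreover, $zx=T_{\tau-t}T_tx$ shows that
$U(t,\cdot)$ is unbounded above and below. By monotone convergence, so is
$h=\phi_0$. At a zero of $h'\ge0$ we would have $h''=0$, hence $h=0$ by the
equation, and then $h\equiv0$. Therefore $h$ is a diffeomorphism of
$\mathbb R$, and $y=h(x)$ follows Eq.~(\ref{ref}) with
$A(h(x))=D_2(x)h'(x)^2$.

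From now on, regard $U$ as a function of $y$, and put $\Phi=h^{-1}$. We have
\[
\frac1\tau\int_0^\tau|U(t,y)-U(t,0)|\,dt=|y|\in L^1(m).
\]
So $U(t)\in L^1(m)$ for some $t$, and then
$\Phi=\e^{a(\tau-t)}T_{\tau-t}U(t)\in L^1(m)$. Consequently
$\e^{at}T_t\Phi$ is a continuous $\tau$-periodic orbit in $L^1(m)$. Its time
average $y$ is fixed by $\e^{at}T_t$, and Lemma~\ref{mart} gives
Eq.~(\ref{K}).

The functions $\psi_n=\phi_n\circ\Phi$, $n\ne0$, solve Eq.~(\ref{mode}), and
$|\psi_n'|\le\psi_0'=1$. At a coherent end, the positive definite sequences
$(\psi_n'\e^{-in\omega\Theta})_n$ converge by Lemma~\ref{limit}. By Herglotz's
theorem, the limit is the Fourier sequence of a probability measure $\nu^\pm$.
At any other end we take $\nu^\pm$ uniform. By Lemma~\ref{unique}, the $\psi_n$
are the modes of this triple. By Fej\'er's theorem in $L^1(m)$, $\Phi$ is the
map built from it in (a). Conversely, Eq.~(\ref{orbit}) shows that step (b),
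applied to a process built in (a), returns the original triple.

\emph{(c) Affine drifts.} If both measures are uniform, then $\psi_n=0$ for
$n\ne0$, and $x=y$. Suppose instead that we are given $D_1=-a_1x+b_1$. The
reciprocal scale density $\exp\int_0^xD_1/D_2$ is proportional to $\Phi'w$. If
it were bounded away from zero at one end, then $\Phi/y\to\infty$ there, in
contradiction with Lemma~\ref{comp}. So $\int_0^xD_1/D_2$ is unbounded below at
both ends. This forces $a_1>0$ and $\int_0^{\pm\infty}x\,dx/D_2=\infty$.

Lemma~\ref{mart} now applies to $x-b_1/a_1$, with rate $a_1$. Comparison with
Eq.~(\ref{law}) gives $a_1=a$ and $b_1=0$. Hence $U$ does not depend on $t$,
and both measures are uniform.
\end{proof}

In particular, the drift $-ax$ obeys the linear law if and only if
$\int_0^{\pm\infty}x\,dx/D_2=\infty$ at both ends. This is the exact range in
which Eq.~(\ref{AQlaw}) is independent of the noise.

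\subsubsection{Conditions that force linearity}

Coherence refers to the hidden coordinate $y$. Theorem~\ref{class} gives no
uniform bounds on $\Phi'$, since the measures $\nu^\pm$ may be singular. It is
Lemma~\ref{comp} that allows us to pass to conditions on the observed variable.

\begin{theorem}\label{rigid}
A process that obeys the linear law has $D_1=-ax$ under any one of the
following conditions.

(i) $D_2(x)\le x^2g(\ln|x|)$ for large $|x|$, where $g(s)$ and $s/g(s)$ are
positive and nondecreasing on $[1,\infty)$, and $\int_1^\infty ds/g^2=\infty$.

(ii) $\langle|x|\exp G(\ln_+|x|)\rangle_u<\infty$, where $G\ge0$ is
nondecreasing and $\int_1^\infty[G(s)/s]^2ds=\infty$.

(iii) $\tilde D_2(x_0,\tau)\le C(1+x_0^2)$ for all $x_0$.
\end{theorem}

\begin{proof}
Suppose that $D_1$ is not $-ax$. By Theorem~\ref{class} some end is coherent,
say $+\infty$. Put $\theta(s)=\Theta(\e^s)$. Hardy's inequality
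$\sum_k(k^{-1}\sum_{j<k}\delta_j)^2\le4\sum_k\delta_k^2$ gives
\begin{equation}
\int_1^\infty[\theta(s)/s]^2ds<\infty .  \label{hardy}
\end{equation}

We first locate points where $x$ is not much smaller than $y$. For large $s$
let $y_1=\e^s$, and define $y_2>y_1$ by $w(y_2)=z^2w(y_1)/2$. By
Eq.~(\ref{tails}), $\int_{y_1}^{y_2}\Phi m\ge zw(y_1)/(2a)$. Let $B$ be the set
of $y\in[y_1,y_2]$ with $\Phi(y)\ge zy/4$. The rest of the interval contributes
at most $zw(y_1)/(4a)$ to the integral, so
\begin{equation}
\int_B\Phi\,m\,dy\ge\frac z{4a}\,\e^{-a\theta(s)} .  \label{good}
\end{equation}

(i) Choose $\e^r\in B$. Then $r\ge s$ and
$\theta(r)\le\theta(s)+a^{-1}\ln(2/z^2)$. For large $s$, the interval
$[\Phi(1),\Phi(\e^r)]$ contains $[\e^{r/4},\e^{3r/4}]$. Since
$dx/\sqrt{D_2}=dy/\sqrt A$, we obtain
\[
\frac r{2\sqrt{g(r)}}\le\int_{\Phi(1)}^{\Phi(\e^r)}\frac{dx}{\sqrt{D_2}}
=\int_0^r\sqrt{\rho(r')}\,dr'\le\sqrt{r\,\theta(r)} .
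\]
Hence $s/g(s)\le r/g(r)\le4\theta(s)+C$. By Eq.~(\ref{hardy}), $1/g$ is square
integrable, which is a contradiction.

(ii) On $B$ we have $\ln\Phi\ge s-s_0$, with $s_0=\ln(4/z)$. The assumed moment
bounds $\int_B\Phi\,\e^{G(\ln\Phi)}m$ independently of $s$. Thus
Eq.~(\ref{good}) gives $G(s-s_0)\le a\theta(s)+C$, which contradicts
Eq.~(\ref{hardy}).

(iii) For $x\ge0$ we have $T_\tau|x|=zx+2T_\tau x_-$, where $x_-=\max(-x,0)$,
and the last term is nonincreasing. With the symmetric argument,
$T_\tau|x|\le z|x|+C$ on $\mathbb R$. By assumption
$T_\tau x^2\le C(1+x^2)$. For small $\varepsilon>0$, H\"older's inequality then
gives
\[
T_\tau|x|^{1+\varepsilon}\le(T_\tau|x|)^{1-\varepsilon}(T_\tau x^2)^\varepsilon
\le z_1|x|^{1+\varepsilon}+C,\qquad z_1<1 .
\]
By iteration, $T_{j\tau}|x|^{1+\varepsilon}(0)$ is bounded in $j$. Convergence
to the stationary state gives $\langle|x|^{1+\varepsilon}\rangle_u<\infty$, and
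(ii) applies with $G(s)=\varepsilon s$.
\end{proof}

\subsubsection{Prescribed noise intensity or stationary density}

We now show that conditions (i) and (ii) are sharp. The change of variable in
Theorem~\ref{class} alters both the noise intensity and the stationary PDF.
Either one can be restored exactly by a suitable choice of $A$.

\begin{theorem}\label{alias}
Let $A_0$ be continuous and positive, satisfy Eq.~(\ref{K}), and have a
coherent end at $+\infty$. The latter holds, for instance, if
$\int_1^\infty x^3A_0^{-2}dx<\infty$. Let $P$ be the stationary PDF of the
process with drift $-ax$ and noise intensity $A_0$. For every positive
$\tau$-periodic trigonometric polynomial $\nu$ of mean one, there exist

(i) a process with $D_2=A_0$, and

(ii) a process with stationary PDF $P$,

\noindent each of which obeys the linear law and satisfies
\begin{equation}
\frac{D_1(x)}x=-a+\frac{\nu'(\vartheta(x))}{\nu(\vartheta(x))}+o(1),
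\qquad x\to+\infty,  \label{asym}
\end{equation}
for some continuous function $\vartheta$ that tends to $+\infty$.
\end{theorem}

\begin{proof}
Let $\nu_*$ and $\nu^*$ be the minimum and maximum of $\nu$. Denote by $\Phi_A$
the map associated with the triple $(A,\nu,1)$. By Lemma~\ref{exist},
$\nu_*\le\Phi_A'\le\nu^*$. The sum (\ref{U}) is finite, so Lemma~\ref{limit}
gives, as $y\to+\infty$,
\[
\Phi_A(y)/y=\nu(\Theta(y))+o(1),\qquad
\partial_tU(0,y)/y=\nu'(\Theta(y))+o(1).
\]
Thus Eq.~(\ref{asym}) follows from Eq.~(\ref{coeff}), with
$\vartheta=\Theta\circ\Phi_A^{-1}$. It remains to choose $A$. We use the
Schauder-Tychonoff theorem in $C^1(\mathbb R)$, with the topology of $C^1$
convergence on compact sets: a continuous map of a nonempty closed convex set
into a compact subset of itself has a fixed point.

\emph{Dependence on $A$.} Let $\Theta_0$ correspond to $A_0$. We shall meet
families of intensities $A$ with two properties, both with constants uniform
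over the family. First, $A$ and $1/A$ are bounded on compact sets. Second, each
$A$ comes with an increasing map $y=h(x)$ for which $h(x)/x$ and
$d\Theta(h(x))/d\Theta_0(x)$ lie between two positive constants at large $|x|$.

The second property implies Eq.~(\ref{K}). It also implies that, for large $k$,
each $\delta_k$ of $A$ is at most a constant times the sum of the $\delta_j$ of
$A_0$ with $|j-k|\le C$, and conversely. So $A$ and $A_0$ have the same
coherent ends, and there $\epsilon_k\to0$ uniformly over the family.

By $|\psi_n'|\le1$ and Eqs.~(\ref{origin}) and (\ref{mode}), the modes are
uniformly bounded in $C^2$ on compact sets. Hence the $\Phi_A$ form a
relatively compact subset of $C^1(\mathbb R)$. Suppose that $A_j\to A$ locally
uniformly within the family. Any limit point of the corresponding modes solves
Eq.~(\ref{mode}) for $A$ and has bounded derivative. By Eq.~(\ref{rate}), which
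holds uniformly, it has the prescribed limits at the coherent ends.
Lemma~\ref{unique} identifies it, so $\Phi_{A_j}\to\Phi_A$ in $C^1(\mathbb R)$.

\emph{(i) Prescribed noise.} Choose $K$ so large that, for both signs,
\begin{equation}
\nu_*\int_0^{\pm K}\frac{x\,dx}{A_0(x)}>\frac{\nu^*}a .  \label{choice}
\end{equation}
Consider the closed convex set of $\Phi\in C^1(\mathbb R)$ with
$\nu_*\le\Phi'\le\nu^*$ and $|\Phi(0)|\le K$. To each $\Phi$ assign
$A=A_0(\Phi)/\Phi'^2$ and $h=\Phi^{-1}$. Then
$d\Theta/d\Theta_0=\Phi'(h(x))\,h(x)/x$, so the two properties above hold.

Send $\Phi$ to $\Phi_A-d$, where the constant $d$ is such that $\Phi_A(0)-d$ is
the point of $[-K,K]$ nearest to $\Phi_A(0)$. This map has a fixed point
$\Phi=\Phi_A-d$. Since $\int\Phi_Am=0$, we have $\int\Phi m=-d\int m$.

Suppose that $d>0$. Then $\Phi(0)=K$, so the zero $y_*$ of $\Phi$ is negative.
For $y\le y_*$ we have $|\Phi(y)|\le\nu^*|y|$. On $[y_*,0]$ we have
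$w\ge w(y_*)$ and $m\,dy=w\Phi'dx/A_0$. Therefore
\[
\int\Phi\,m\,dy\ge
w(y_*)\Bigl(\nu_*\int_0^K\frac{x\,dx}{A_0}-\frac{\nu^*}a\Bigr)>0 ,
\]
which contradicts $d>0$. The case $d<0$ is symmetric. Hence $\Phi=\Phi_A$, and
Eq.~(\ref{coeff}) gives $D_2=A_0$.

\emph{(ii) Prescribed density.} Recall that $\int|x|P<\infty$ and
$\int xP=0$. Consider the set of $h\in C^1(\mathbb R)$ with
$1/\nu^*\le h'\le1/\nu_*$ and $\int hP=0$. On it
$|h(0)|\le\nu_*^{-1}\int|x|P$. The set is convex, and it is closed by dominated
convergence. Let $Q$ be the PDF of $y=h(x)$ when $x$ has PDF $P$. Following
Refs.~\cite{ait,bibby}, put
\[
A(y)=\frac a{Q(y)}\int_y^\infty r\,Q(r)\,dr>0 .
\]
Then $w$ is proportional to $AQ$, so $Q$ is the stationary PDF of
Eq.~(\ref{ref}). Moreover,
\[
d\Theta=\frac{hP\,dx}{a\int_x^\infty hP}=-\frac{hP\,dx}{a\int_{-\infty}^xhP},
\]
and $d\Theta_0$ is given by the same expressions with $h(x)=x$. Thus the two
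properties hold again, and $A$ depends continuously on $h$.

Send $h$ to $\Phi_A^{-1}-d$, with $d=\int\Phi_A^{-1}P$. This map is continuous
and has relatively compact image, so it has a fixed point. There
$x=\Phi_A(h(x)+d)$, which gives $\int\Phi_A(y+d)Q\,dy=\int xP=0$. We also have
$\int\Phi_AQ=0$, and $\Phi_A$ is strictly increasing. Hence $d=0$, and
$x=\Phi_A(y)$ has stationary PDF $P$.
\end{proof}

For example, $\nu=1+\varepsilon\sin\omega t$ with $0<\varepsilon<1$ gives
\begin{equation}
\limsup_{x\to+\infty}\frac{D_1(x)}x
=-a+\frac{\omega\varepsilon}{\sqrt{1-\varepsilon^2}},\qquad
\liminf_{x\to+\infty}\frac{D_1(x)}x
=-a-\frac{\omega\varepsilon}{\sqrt{1-\varepsilon^2}} .
\end{equation}
These drifts are nonlinear and pairwise distinct. For $\varepsilon$ close to
one they change sign infinitely often, so the drift potential has infinitely
many wells. By Theorem~\ref{class}, all of them give Eq.~(\ref{AQlaw}) at every
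multiple of $\tau$.

The threshold for the noise follows at once. Let $D_2/[x^2g(\ln|x|)]$ lie
between two positive constants for large $|x|$, with $g$ and $s/g$ positive and
nondecreasing. Then $g(s)\le g(1)s$, so the drift $-ax$ obeys the linear law.
By Theorems~\ref{rigid}(i) and \ref{alias}(i),
\begin{equation}
\text{$-ax$ is the only drift that does so}
\quad\Longleftrightarrow\quad\int_1^\infty\frac{ds}{g(s)^2}=\infty .
\label{threshold}
\end{equation}
This proves the statements made about the family (\ref{family}).

To see that Theorem~\ref{rigid}(ii) is sharp, let $G\ge0$ be nondecreasing with
$\int_1^\infty(G/s)^2ds<\infty$. Put
\[
\rho(s)=\frac4a\int_{s+1}^\infty\frac{G(r)+1}{r^2}\,dr
\ \ge\ \frac4a\,\frac{G(s)+1}{s+1},
\]
and take $A_0$ continuous, positive and equal to $x^2/\rho(\ln|x|)$ for
$|x|\ge1$. The lower bound on $\rho$ gives Eq.~(\ref{K}). The dual form of
Hardy's inequality gives $\rho\in L^2$, so both ends are coherent. Since $\rho$
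decreases, $\theta(s)\ge s\rho(s)\ge2G(s)/a$ for $s\ge1$. Hence
\[
\int_\e^\infty x\,\e^{G(\ln x)}m\,dx
=\int_{s\ge1}\e^{G-a\theta}\,d\theta<\infty ,
\]
and likewise at $-\infty$. By Theorem~\ref{alias}(ii), a continuum of processes
with nonlinear drifts obey the linear law and share this stationary PDF, for
which $\langle|x|\exp G(\ln_+|x|)\rangle_u<\infty$.

Although the ambiguity originates in the tails, it can affect the drift where
nearly all the data lie. Let $A_0$ be given by Eq.~(\ref{family}) with
$1/2<\gamma\le1$. In Theorem~\ref{class}, take $A=\Lambda A_0$ and
$\nu^+=\nu^-=1+\varepsilon\sin l\omega t$, with $l$ a positive integer and
$|\varepsilon|<1$. By uniqueness the modes are odd, so $|\psi_n|\le|y|$. As
$\Lambda\to\infty$ we have $\epsilon_0=O(1/\Lambda)$. Using Eq.~(\ref{rate})
for $|y|\ge1$ and Eq.~(\ref{mode}) for $|y|\le1$, we get
$\psi_n'=\nu_n^\pm\e^{in\omega\Theta}+O(1/\Lambda)$, where
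$\Theta=\Theta_0/\Lambda$. Thus $\Phi$ tends to the identity in
$C^1(\mathbb R)$, and the stationary PDF tends in $L^1$ to a multiple of
$1/A_0$. Meanwhile, by Eq.~(\ref{coeff}),
\begin{equation}
D_1(x)\to(-a+\varepsilon l\omega)\,x
\end{equation}
uniformly on compact sets. The limiting slope can be any real number. So the
true drift can be arbitrarily close to a linear repelling force on a window of
stationary probability arbitrarily close to one, while the inversion of
Eq.~(\ref{AQlaw}) returns exactly the restoring force $-ax$.

\section{Final remarks}

We have examined the inference from a linear finite-time drift to a linear
intrinsic drift, for nonexplosive diffusions on the line with continuous
coefficients and positive noise intensity. It is valid well beyond the
finite-variance setting. In particular, it holds for every noise intensity of
at most quadratic growth. It also holds whenever the measured $\tilde D_2$
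grows at most quadratically, a test that involves only the two coefficients
usually computed from the data.

The inference is not valid for every noise. Within the regular class of
Eq.~(\ref{threshold}), it fails exactly when $\int ds/g^2$ converges, although
Eq.~(\ref{AQlaw}) itself remains correct there. Examples exist for every value
of $a\tau$, so a sampling interval much shorter than the relaxation time does
not exclude them. Nor does the use of all the available lags, together with
exact knowledge of either the noise intensity or the stationary PDF.

By Theorem~\ref{rigid}, these examples necessarily have very heavy tails. They
share the first finite-time KM coefficient with a linear model, and we make no
such claim for the higher ones. We have not treated processes with finite
boundaries, nor decided whether some nonlinear drift can obey the linear law
when the noise is so strong that the linear drift does not, as happens in
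Eq.~(\ref{family}) for $\gamma>1$.

\end{document}
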